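# A Sharp Feedback Threshold for Positive Violation in CMDPs with Adversarial Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online *constrained Markov decision processes* (CMDPs) with adversarial rewards and constraints. Stradi et al. (2024) show that one trajectory per episode suffices to compete with the best policy that is feasible in every episode. Their learner, unlike this baseline, may offset violation in one episode with slack in another. We ask how many trajectories per episode are needed to do without such cancellations.

The answer is the *width* $W$ of the CMDP, the least number of paths covering its reachable state-action pairs. With $k\ge W$ trajectories, regret and positive violation can both be $\widetilde{\mathcal O}(\sqrt T)$. With $k<W$, one of them must be linear. Below the threshold, we give an efficient primal-dual algorithm whose violation has the optimal order in $k$ and $T$. The threshold is abrupt: with one state and $n$ actions, the best long-run violation per episode is $\Theta(1/k^2)$ for every $k\le n-1$, and zero for $k\ge n$.

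## 1 Introduction

In a CMDP (Altman, 1999), an agent maximizes reward while keeping expected costs below given thresholds. If an adversary changes the costs between episodes, no learner can have both sublinear violation and sublinear regret against the best policy that is feasible on average (Mannor et al., 2009).

Stradi et al. (2024) avoid this obstacle through a *weaker baseline*, which must be feasible in every episode. Under a Slater-type condition, they obtain $\widetilde{\mathcal O}(\sqrt T)$ regret and violation against it from *bandit feedback*, that is, from one trajectory per episode.

The learner and the baseline are held to different standards in this result. The learner's violation is a signed sum, so it may be far from feasible in half of the episodes. The matching requirement is a small *positive violation*, which charges each infeasible episode separately. This is attainable when the whole cost function is revealed after every episode (Yu et al., 2026).

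Policy optimization methods usually operate between these two kinds of feedback, since they run each policy several times before updating it. This suggests the following question.

> *How many trajectories per episode does the learner need in order to meet the standard of its own baseline, and what does it lose with fewer?*

### 1.1 Original Contributions

Let the policy of each episode be executed $k$ times, let $H$ be the episode length, and set
$$\varepsilon_{k,T}:=\frac{1}{\sqrt k\,\min\{k,\ln T\}^{3/2}} .$$

**The threshold.** For every transition function, regret and positive violation can both be sublinear if and only if $k\ge W$. In that case both can be $\widetilde{\mathcal O}(\sqrt T)$ (Theorems 3 and 5). Since $W\ge2$, bandit feedback is never enough.

**The rate below the threshold.** For every $k$, a primal-dual algorithm keeps regret and signed violation at $\widetilde{\mathcal O}(\sqrt T)$. Its positive violation is $\mathcal O(HT\varepsilon_{k,T})$ plus a lower-order term (Theorem 2). For large $T$ this is $H/k^2$ per episode, although $k$ trajectories estimate the cost of a policy only to accuracy $H/\sqrt k$.

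For $k<W$ we prove a lower bound of order $\kappa T\varepsilon_{k,T}$, where $\kappa\in(0,H]$ measures reachability (Theorem 3). We have $\kappa=H$ in all bandit problems and in suitable CMDPs of every horizon. There the bounds match up to universal constants.

**One missing trajectory.** The lower bound keeps its full order at $k=W-1$. To prove this, we construct two distributions on $[-1,1]^n$ that agree on every $n-1$ coordinates. The coordinate average is never positive under the first, and is $\Omega(1/n^2)$ with constant probability under the second (Theorem 4). This order is optimal.

### 1.2 Related Works

With bandit feedback, sublinear positive violation is known for stochastic constraints (Efroni et al., 2020). The best-of-both-worlds algorithm of Stradi et al. (2025) controls it in the stochastic case, and controls signed violation in the adversarial one. Stradi et al. (2026) give bounds for bandits that degrade with the non-stationarity of the constraints. For arbitrary adversarial constraints, Sinha and Vaze (2024) and Yu et al. (2026) obtain $\widetilde{\mathcal O}(\sqrt T)$ bounds from full feedback.

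The closest work is by Aggarwal (2026), who studies online convex optimization with one noisy constraint value per round. He proves a linear lower bound on positive violation when the noise law is unknown. For Gaussian noise he proves an $\Omega(T(\ln\ln T/\ln T)^2)$ bound by matching scalar moments. Like him, we reduce learning to a test between two instances. However, our costs are observed exactly, and the learner knows which pairs it has seen. Our instances must therefore agree in their joint marginals, and a threshold appears.

Several of our tools have earlier sources.

- Cesa-Bianchi et al. (2010) use independent noisy copies to estimate nonlinear functions without bias in online learning.
- Chebyshev approximation with unbiased estimation is standard in statistics (Cai and Low, 2011; Wu and Yang, 2019).
- Distributions with equal low-order marginals are studied by Bogdanov et al. (2016). Alternating weights on perfect squares appear in Špalek (2008).
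- Paying for a growing penalty with negative regret is the idea behind the potential of Sinha and Vaze (2024).
- Algorithm 2 combines importance weighting (Auer et al., 2002) with label-efficient sampling (Cesa-Bianchi and Lugosi, 2006).

## 2 Problem Setting

### 2.1 Online CMDPs with Several Trajectories

We use the loop-free model of Stradi et al. (2024). The finite state space $X$ has layers $X_0=\{x_0\},X_1,\dots,X_H=\{x_H\}$. The unknown transition function $P$ moves from each layer to the next. The action set satisfies $|A|\ge2$, and there are $T\ge3$ episodes. State-action pairs always have a nonterminal state.

Before play, the adversary fixes rewards $r_t\in[0,1]^{X\times A}$ and cost matrices $G_t$ with columns $g_{t,1},\dots,g_{t,m}\in[-1,1]^{X\times A}$. Episode $t$ proceeds as follows.

1. The learner selects a policy $\pi_t:X\to\Delta(A)$, possibly at random.
2. The policy generates $k$ independent trajectories.
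3. The learner observes them, with the values of $r_t$ and $G_t$ along them.

Bandit feedback is the case $k=1$.

The occupancy measure $q^{P,\pi}(x,a)$ is the probability that $\pi$ visits $(x,a)$. Its entries sum to $H$. We write $q_t:=q^{P,\pi_t}$, and $\Delta(M)$ for the convex set of all occupancy measures under $P$.

### 2.2 Online Learning Problem

A sequence is *admissible* if some $q\in\Delta(M)$ satisfies $G_t^\top q\le0$ for all $t$. Upper bounds concern admissible sequences. The weaker baseline $q^*$ maximizes $\sum_t r_t^\top q$ among such $q$.

**Definition 1.** The regret, signed violation and positive violation are
$$R_T:=\sum_{t=1}^T r_t^\top(q^*-q_t),\qquad V_T:=\max_{i\in[m]}\sum_{t=1}^T g_{t,i}^\top q_t,\qquad \mathcal V_T:=\max_{i\in[m]}\sum_{t=1}^T[g_{t,i}^\top q_t]^+ .$$

Slater's parameter is $\rho:=\max_q\min_{t,i}(-g_{t,i}^\top q)$. Our algorithms do not need $\rho>0$. The notation $\widetilde{\mathcal O}$ hides logarithmic factors and, unless they are displayed, polynomial factors in $H,|X|,|A|$.

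### 2.3 Width

A *path* is a sequence $(x_h,a_h)_{h=0}^{H-1}$ that starts at $x_0$ and whose transitions all have positive probability. A pair is *reachable* if it lies on a path.

**Definition 2.** The *width* $W$ is the least number of paths that together contain every reachable pair.

Say that one pair precedes another if some path visits them in that order. Since paths can be spliced, this is a partial order, and every chain lies on a path. By the theorem of Dilworth (1950), $W$ is also the largest number of reachable pairs no two of which share a path. Thus $W\ge|A|$, with equality when $H=1$. If transitions have full support on the next layer, then $W=|A|\max_{h<H}|X_h|$.

**Definition 3.** Let $\kappa_n$ be the maximum of $n\min_{i\in[n]}q(U_i)$, where $q(U):=\sum_{(x,a)\in U}q(x,a)$. The maximum is over $q\in\Delta(M)$ and sets $U_1,\dots,U_n$ of reachable pairs such that no path meets two of them.

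The sets are disjoint, so $\kappa_n\le H$. Dilworth's theorem gives $\kappa_n>0$ if and only if $n\le W$. Two cases are worth noting.

- If $n\le|A|$, or if $P$ is deterministic and $n\le W$, then $\kappa_n\ge1$. Randomize uniformly over $n$ initial actions or $n$ paths, respectively.
- If $n$ initial actions lead into disjoint sets of reachable nonterminal states, then $\kappa_n=H$. This includes every problem with $H=1$ and $n\le|A|$.

## 3 A Primal-Dual Approach with Signed Multipliers

If the learner knew whether $g_{t,i}^\top q_t>0$, it could switch constraint $i$ off in the other episodes. Signed violation would then equal positive violation. We replace this switch with a random weight computed from $k-1$ trajectories. The remaining trajectory supplies bandit feedback.

### 3.1 Constraint Weights

**Definition 4.** An *$(\varepsilon,B)$-weight* is a function $\Phi:[-1,1]^{k-1}\to[-B,B]$ with the following property. Whenever its arguments are i.i.d. with mean $v$, its expectation $\varphi$ satisfies
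$$\varphi\ge0\qquad\text{and}\qquad v\varphi\ge v^+-\varepsilon .$$

The first inequality keeps the baseline feasible in expectation. The second turns signed violation into positive violation. The weight itself may be negative.

**Lemma 1.** *The following weights exist and can be evaluated with $\mathrm{poly}(k)$ arithmetic operations.*

1. *A $(k^{-2},\,6^k)$-weight.*
2. *A $(50N^{-1/2}d^{-3/2},\,e^{10d})$-weight, for every integer $1\le d\le N:=\lfloor(k-1)/3\rfloor$.*

### 3.2 Primal Regret Minimizer

We use an algorithm for unconstrained MDPs as a black box.

**Fact 1** (Lee et al., 2020). *There is a polynomial-time algorithm for loop-free MDPs with unknown transitions and bandit feedback with the following properties. Its policy is determined by its past observations. Against an adaptive adversary choosing losses $\ell_t\in[0,1]^{X\times A}$, and for any fixed $q\in\Delta(M)$, with probability at least $1-\delta'$,*
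$$\sum_{t=1}^T\ell_t^\top(q_t-q)\le\mathcal E^P(\delta')=\mathrm{poly}\big(H,|X|,|A|,\ln(T/\delta')\big)\sqrt T .$$

Any algorithm with this guarantee can be used. Policy optimization with dilated bonuses (Luo et al., 2021) plays the same role in Stradi et al. (2024), and avoids optimizing over occupancy measures.

### 3.3 Meta-Algorithm

Let $Y^l_{t,i}\in[-1,1]$ be the total cost of constraint $i$ along trajectory $l$ of episode $t$, divided by $H$. For $\delta\in(0,1)$, define
$$D:=\sqrt{2T\ln(8mT^2/\delta)},\qquad \mathcal E:=3\mathcal E^P\big(\delta/(2T)\big)+3HD=\widetilde{\mathcal O}(\sqrt T).$$

**Algorithm 1.** The input is an $(\varepsilon,B)$-weight $\Phi$. Start with $\Lambda=1$, scores $S_0=\dots=S_{2m}=0$, and a fresh primal algorithm. In episode $t$:

1. Set $\theta_{t,j}\propto\exp\big(S_j\sqrt{2\ln(2m+1)/T}\big)$, a distribution on $\{0,\dots,2m\}$.
2. Execute the primal algorithm's policy $k$ times.
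3. For $i\in[m]$, set
$$w_{t,i}:=\Phi(Y^2_{t,i},\dots,Y^k_{t,i})/B,\qquad\lambda_{t,i}:=\Lambda(\theta_{t,i}+\theta_{t,m+i}w_{t,i}).$$
4. Give the primal algorithm the first trajectory and the values along it of
$$\ell_t:=(2\Lambda+G_t\lambda_t-r_t)/(3\Lambda).$$
5. Add $y_t$ to the scores, where $y_{t,0}:=0$, $y_{t,i}:=Y^1_{t,i}$ and $y_{t,m+i}:=w_{t,i}Y^1_{t,i}$.
6. If $H\max_jS_j\ge3\mathcal E$, end the current *phase*: double $\Lambda$, reset the scores, and restart the primal algorithm.

The multipliers $\lambda_t$ are nonnegative only in expectation. Since $\|\lambda_t\|_1\le\Lambda$ and $\Lambda\ge1$, the losses lie in $[0,1]$.

**Theorem 1.** *With probability at least $1-\delta$, Algorithm 1 satisfies*
$$R_T\le\mathcal E,\qquad V_T\le4\mathcal E\log_2(2T),\qquad\mathcal V_T\le\varepsilon HT+4B\mathcal E\log_2(2T).$$

A phase can end only after the learner has earned much more than the baseline. That surplus pays for the larger losses of the next phase.

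## 4 Theoretical Analysis

### 4.1 Below the Width

Lemma 1 and Theorem 1 give the following guarantees for every $k$.

**Theorem 2.** *Fix $\alpha\in(0,1/2)$. With probability at least $1-\delta$, Algorithm 1 has $R_T,V_T\le\widetilde{\mathcal O}(\sqrt T)$ and, according to the choice of weight,*
$$\mathcal V_T\le\frac{HT}{k^2}+6^k\,\widetilde{\mathcal O}(\sqrt T)\qquad\text{or}\qquad\mathcal V_T\le C\alpha^{-3/2}HT\varepsilon_{k,T}+\widetilde{\mathcal O}(T^{1/2+\alpha}).$$
*Here $C$ is a universal constant.*

The leading term cannot be avoided when $k<W$, even with a large Slater's parameter.

**Theorem 3.** *Fix any $P$, and let $k<W$ and $k\le T$. There are two distributions over admissible sequences, with $m=1$ and $\rho\ge H/8$, such that every learner satisfies*
$$\mathbb E_1[\mathcal V_T]+2\,\mathbb E_0[R_T]\ \ge\ c\,\kappa_{k+1}\,T\varepsilon_{k,T}-4H/T .$$
*Here $c>0$ is universal, and the learner may know $P$.*

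The proof places $n=k+1$ random costs on sets that no path meets twice. The learner misses at least one of them in every episode. The next theorem shows how much a single missing value can hide. Write $\bar\xi$ for the average of the coordinates of $\xi$.

**Theorem 4.** *For all integers $n\ge2$ and $1\le d\le n$, there are distributions $\mathcal D_0,\mathcal D_1$ on $[-1,1]^n$ such that:*

1. *Under $\mathcal D_0$, $\bar\xi\le0$ almost surely.*
2. *Under $\mathcal D_1$, $\bar\xi=1/(16\sqrt n\,d^{3/2})$ with probability at least $1/100$.*
3. *If $d=n$, their marginals on any $n-1$ coordinates coincide.*
4. *If $d<n$, their marginals on any set of at most $3n/4$ coordinates are within total variation distance $90\sqrt n\,e^{-d/4}$.*

For $d=n$, we start with a signed measure on hyperplanes of constant coordinate sum. We then cancel its marginals by inclusion–exclusion. This correction has $2^n$ terms, but it is large only at low frequencies of the coordinate sum. Weighting the hyperplanes by a theta series suppresses those frequencies, so the correction costs only a constant factor.

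### 4.2 At and Above the Width

Let $\chi$ be the probability that $k$ trajectories of the uniform policy visit every reachable pair. Then $\chi>0$ exactly when $k\ge W$. In that case, rare exploratory episodes occasionally reveal all relevant costs. We use the standard confidence sets for $P$.

**Fact 2** (Rosenberg and Mansour, 2019). *From one trajectory of each earlier episode, one can build nonempty compact sets $\mathcal P_t$ of transition functions with the following property. For adaptively chosen policies, with probability at least $1-1/T$, we have $P\in\mathcal P_t$ for all $t$ and*
$$\sum_{t=1}^T\max_{P'\in\mathcal P_t}\|q^{P',\pi_t}-q_t\|_1\le\widetilde{\mathcal O}\big(H|X|\sqrt{|A|T}\big).$$

Let $\Pi$ contain the policies whose probabilities are multiples of $1/(T|A|)$. Then $L:=\ln|\Pi|\le|X||A|\ln(T|A|+1)$. For a path $\zeta$ and a distribution $\mu$ on $\Pi$, write
$$\pi[\zeta]:=\prod_h\pi(a_h|x_h),\qquad\mu[\zeta]:=\sum_\pi\mu(\pi)\pi[\zeta].$$

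**Algorithm 2.** Start with $\mu_1$ uniform on $\Pi$ and $\eta=\eta_0:=\sqrt{L/(T|A|^H)}$. In episode $t$:

1. With probability $\gamma:=T^{-1/2}$, *explore*: play the uniform policy and set $\widehat\ell_t\equiv0$.
2. Otherwise play $\pi_t\sim\mu_t$. If the first trajectory is $\zeta$ and its total reward is $z$, set $\widehat\ell_t(\pi):=(1-z/H)\,\pi[\zeta]/\mu_t[\zeta]$.
3. Let $\tilde g_{t,i}$ equal $g_{t,i}$ on the pairs seen in this episode, and $-1$ elsewhere. Flag the policies in
$$K_t:=\Big\{\pi\in\Pi:\ \max_i\min_{P'\in\mathcal P_t}\tilde g_{t,i}^\top q^{P',\pi}>H^2/T\Big\}.$$
4. Set $\mu_{t+1}(\pi)\propto\mu_t(\pi)\exp\big(-\eta\widehat\ell_t(\pi)-\mathbb 1\{\pi\in K_t\}\big)$.
5. If the flagged masses $\mu_t(K_t)$ of the current phase sum to at least $12L$, end the phase: halve $\eta$ and reset $\mu_{t+1}$ to uniform.

**Theorem 5.** *If $k\ge W$, Algorithm 2 satisfies*
$$\mathbb E[R_T]\le\widetilde{\mathcal O}\Big(H\sqrt{|X||A|^{H+1}T}\Big),\qquad\mathbb E[\mathcal V_T]\le\widetilde{\mathcal O}\Big(\frac{H|X||A|}{\chi}\sqrt T\Big).$$

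Algorithm 2 does not need to know $P$, $W$ or $\chi$. It is not computationally efficient, and we do not claim that its dependence on the size of the CMDP is optimal. At $k=W$, however, no polynomial dependence is possible (see the end of Appendix D).

Taking $\delta=1/T$ in Theorem 2 and combining it with Theorems 3 and 5 gives the threshold.

**Corollary 1.** *Fix $P$, $m$ and $k$, and let*
$$v^\star:=\limsup_{T\to\infty}\frac1T\ \inf_{\text{learners}}\ \sup_{\text{admissible sequences}}\max\{\mathbb E R_T,\mathbb E\mathcal V_T\}.$$
*If $k\ge W$, then $v^\star=0$. If $k<W$, then*
$$0<\frac{c\,\kappa_{k+1}}{3k^2}\le v^\star\le\frac H{k^2}.$$

# Appendix

- Appendix A constructs the weights (Lemma 1).
- Appendix B analyzes Algorithm 1 (Theorems 1 and 2).
- Appendix C constructs the two distributions (Theorem 4).
- Appendix D proves the lower bound (Theorem 3).
- Appendix E analyzes Algorithm 2 (Theorem 5).

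## A Omitted Proofs for the Constraint Weights

Let $\mathsf C_d$ be the Chebyshev polynomial of the first kind of degree $d$, and set
$$F_d(u):=\frac{\mathsf C_d(1+2u)-1}{2d^2u}.$$
This is a polynomial of degree $d-1$, with $F_d(0)=1$ because $\mathsf C_d'(1)=d^2$. Its coefficients are nonnegative because all roots of $u\mapsto\mathsf C_d(1+2u)$ are negative.

On $[-1,1]$ we have $|\mathsf C_d|\le1$ and $|\mathsf C_d'|\le d^2$. Hence
$$F_d\ge1\text{ on }[0,\infty),\qquad 0\le F_d(u)\le1\ \text{ and }\ |u|F_d(u)\le d^{-2}\ \text{ on }[-1,0].\tag{1}$$
Also $\mathsf C_d(x)\le(2x)^d$ for $x\ge1$, so $F_d(1)\le6^d$ and $F_d(2)\le10^d/d^2$.

For a polynomial $p(v)=\sum_jp_jv^j$ of degree at most $N$, define
$$\widehat p(Y_1,\dots,Y_N):=\sum_jp_j\,e_j(Y)\Big/\binom Nj,$$
where $e_j$ is the elementary symmetric polynomial. For i.i.d. arguments with mean $v$, its expectation is $p(v)$. The $e_j$ can be computed by dynamic programming.

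**Part 1.** Take $\Phi=\widehat{F_k}$ with $k-1$ arguments. Then $|\Phi|\le F_k(1)\le6^k$ and $\varphi=F_k(v)$. The claim follows from (1).

**Part 2.** Let $s:=10\sqrt{d/N}$ and $p(v):=F_d(v/s)$. We first bound the second moment of $\widehat p$ when $|v|\le s$. We have
$$\widehat p(Y)=\sum_j\frac{p^{(j)}(v)}{j!}\,\frac{e_j(Y_1-v,\dots,Y_N-v)}{\binom Nj},$$
because both sides are symmetric, affine in each variable, and equal on the diagonal.

The summands are orthogonal, each $Y_l$ has variance at most $1$, and $\binom Nj^{-1}\le(d/N)^j\le s^{2j}$ for $j\le d$. Since the coefficients of $p$ are nonnegative,
$$\mathbb E\widehat p^{\,2}\le\Big(\sum_j\frac{|p^{(j)}(v)|s^j}{j!}\Big)^2\le p(|v|+s)^2\le\frac{100^d}{d^4}.$$
Let $Z$ be $\widehat p$ clipped to $[-e^{5d},e^{5d}]$, and let $z:=\mathbb EZ$. Then
$$|z-p(v)|\le e^{-5d}\,\mathbb E\widehat p^{\,2}\le d^{-2}\qquad\text{for }|v|\le s.\tag{2}$$

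Use three disjoint groups of $N$ arguments. The first gives a sample mean $\bar Y$, and the other two give independent copies $Z',Z''$ of $Z$. Define
$$\Phi:=\mathbb 1\{\bar Y>s/2\}+\mathbb 1\{|\bar Y|\le s/2\}\,Z'Z''.$$
Then $|\Phi|\le e^{10d}$ and
$$\varphi=\mathbb P(\bar Y>s/2)+\mathbb P(|\bar Y|\le s/2)\,z^2\ge0.$$

By Hoeffding's inequality, $\bar Y$ deviates from $v$ by at least $b/2$ in a given direction with probability at most $e^{-Nb^2/8}$. The function $be^{-Nb^2/8}$ decreases for $b\ge s$, so
$$b\,e^{10d}e^{-Nb^2/8}\le s\,e^{-2.5d}\le s/d^2\qquad\text{for }b\ge s.\tag{3}$$
There are four cases.

- If $v<-s$, then $|v|\varphi\le|v|e^{10d}\,\mathbb P(\bar Y\ge-s/2)\le s/d^2$ by (3).
- If $-s\le v\le0$, then $\mathbb P(\bar Y>s/2)\le d^{-2}$. By (1) and (2), $z^2\le p(v)+3d^{-2}$ and $|v|p(v)\le s/d^2$. Thus $|v|\varphi\le5s/d^2$.
- If $0\le v\le s$, then $z^2\ge1-2d^{-2}$ and $\mathbb P(\bar Y<-s/2)\le d^{-2}$. Thus $v(1-\varphi)\le3s/d^2$.
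- If $v>s$, then $v(1-\varphi)\le v\,\mathbb P(\bar Y\le s/2)\le s/d^2$ by (3).

In all cases $v\varphi\ge v^+-5s/d^2$, and $5s/d^2=50N^{-1/2}d^{-3/2}$. ∎

## B Analysis of the Meta-Algorithm

**Proof of Theorem 1.** Let $v_{t,i}:=g_{t,i}^\top q_t/H$. Given the past, $Y^1_{t,i},\dots,Y^k_{t,i}$ are i.i.d. with mean $v_{t,i}$. Hence $\lambda_t$ has nonnegative conditional mean. The conditional mean $\bar y_t$ of $y_t$ satisfies
$$\bar y_{t,i}=v_{t,i},\qquad B\,\bar y_{t,m+i}\ge v_{t,i}^+-\varepsilon.\tag{4}$$

*Concentration.* With probability at least $1-\delta/2$, every interval $I$ of episodes satisfies
$$\sum_{t\in I}(\bar y_{t,j}-y_{t,j})\le D\quad\text{for all }j,\tag{5}$$
$$\sum_{t\in I}\frac{\lambda_t^\top G_t^\top q^*}{\Lambda H}\le D,\qquad\sum_{t\in I}\Big(\theta_t^\top y_t-\frac{\lambda_t^\top G_t^\top q_t}{\Lambda H}\Big)\le D,\tag{6}$$
where $\Lambda$ takes its value at episode $t$.

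Each inequality is an application of Azuma–Hoeffding to variables in $[-1,1]$. For the first one in (6), the conditional means are nonpositive because $G_t^\top q^*\le0$. For the second, condition also on trajectories $2,\dots,k$. Then $\theta_t^\top y_t=\lambda_t^\top Y_t^1/\Lambda$ has the subtracted term as its mean. There are at most $(2m+2)T^2$ inequalities, each failing with probability at most $\delta/(8mT^2)$.

*Primal regret.* An adaptive adversary can generate $\ell_t$, since it can simulate trajectories $2,\dots,k$ from the past. Apply Fact 1 to each phase conditionally on its start, using zero losses after the phase ends. There are at most $T$ phases. With probability at least $1-\delta/2$, every phase therefore has primal regret at most $\mathcal E^P(\delta/(2T))$ against $q^*$. Assume both events from now on.

*One phase.* For a phase $I$, let
$$R_I:=\sum_{t\in I}r_t^\top(q^*-q_t),\qquad S_I:=\max_j\sum_{t\in I}y_{t,j}\ge0.$$
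The standard bound for exponential weights gives
$$\sum_{t\in I}\theta_t^\top y_t\ge S_I-\sqrt{2T\ln(2m+1)}\ge S_I-D.$$
Occupancy measures have equal total mass, so (6) yields
$$3\Lambda\sum_{t\in I}\ell_t^\top(q_t-q^*)=R_I+\sum_{t\in I}\lambda_t^\top G_t^\top(q_t-q^*)\ge R_I+\Lambda H(S_I-3D).$$
Therefore
$$R_I+\Lambda HS_I\le\Lambda\mathcal E.\tag{7}$$

*Summing the phases.* By (7), every phase has $R_I\le\Lambda\mathcal E$, and a completed phase has $R_I\le-2\Lambda\mathcal E$. If the last phase uses $\Lambda=2^J$, then
$$R_T\le2^J\mathcal E-2(2^J-1)\mathcal E\le\mathcal E.$$
Since $R_I\ge-HT$ and $\mathcal E\ge H$, a completed phase has $\Lambda\le T/2$. Thus there are at most $\log_2(2T)$ phases.

The stopping rule gives $HS_I\le3\mathcal E+H$. By (5), each phase then has $H\sum_{t\in I}\bar y_{t,j}\le3\mathcal E+H+HD\le4\mathcal E$ for every $j$. Summing over phases and applying (4) proves both violation bounds. ∎

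**Proof of Theorem 2.** The first weight of Lemma 1 gives the first bound. It also gives the second when $k\le3$, because $k^{-2}\le\varepsilon_{k,T}$.

For $k\ge4$, use the second weight with $d=\min\{N,\lceil(\alpha/10)\ln T\rceil\}$. Then $N\ge k/6$, $d\ge(\alpha/10)\min\{k,\ln T\}$ and $B\le e^{10}T^\alpha$. ∎

## C Omitted Proofs for the Indistinguishable Distributions

For a signed measure $\nu$, let $\|\nu\|$ be its total variation norm. For a measure on $\mathbb R$, let $\widehat\nu(\omega):=\int e^{i\omega s}\,d\nu(s)$, and likewise for densities. Write $\delta_s$ for the unit mass at $s$.

### C.1 A Measure with One Positive Support Point

For $\tau,\beta>0$, define
$$\vartheta:=\frac{\pi}{\sinh\pi}\,\delta_\tau-\sum_{l\in\mathbb Z}\frac{(-1)^le^{-\beta\tau(l^2+1)}}{l^2+1}\,\delta_{-\tau l^2}.$$

**Lemma 2.** *We have $\|\vartheta\|\le3.5$ and, for every real $\omega$,*
$$|\widehat\vartheta(\omega)|\le10e^{-y(\omega)},\qquad y(\omega):=\frac{\beta}{\tau(\beta^2+\omega^2)}.$$

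*Proof.* The norm is at most $\pi/\sinh\pi+\pi\coth\pi<3.5$. This also proves the second claim when $y\le1$, so assume $y\ge1$.

Let
$$\Psi(z):=\sum_{l\in\mathbb Z}\frac{(-1)^le^{-z(l^2+1)}}{l^2+1}.$$
This function is continuous on $\operatorname{Re}z\ge0$ and analytic in the interior, and $\Psi(0)=\pi/\sinh\pi$. For $z:=\tau(\beta+i\omega)$,
$$\widehat\vartheta(\omega)=e^{i\omega\tau}\big(\Psi(0)-\Psi(z)\big),\qquad\operatorname{Re}(1/z)=y,\qquad|z|\le1/y\le1.$$
Poisson summation gives, for $\operatorname{Re}u>0$,
$$-\Psi'(u)=e^{-u}\sum_{l\in\mathbb Z}(-1)^le^{-ul^2}=e^{-u}\sqrt{\pi/u}\,\sum_{l\in\mathbb Z}e^{-\pi^2(l+1/2)^2/u}.$$
For $u=xz$ with $0<x\le1$, we have $\operatorname{Re}(1/u)\ge y\ge1$. The last sum then has modulus at most $2.1e^{-\pi^2y/4}\le e^{-y}$. Integrating along this segment,
$$|\Psi(0)-\Psi(z)|\le e^{-y}\int_0^1\sqrt{\pi|z|/x}\,dx\le2\sqrt\pi\,e^{-y}.\qquad∎$$

### C.2 Lifting the Measure to the Cube

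Set
$$\beta:=\sqrt{d/n}\le1,\qquad\tau:=\frac{\sqrt n}{2d^{3/2}},\qquad\text{so that}\qquad y(\omega)=\frac{2d\beta^2}{\beta^2+\omega^2}.$$
Let $f$ be the density of a sum of four independent uniform variables on $[-\sqrt3,\sqrt3]$. It has variance $4$ and is supported in $[-7,7]$. The inequality $(\sin x/x)^2\le(1+x^2/3)^{-1}$ gives
$$0\le\widehat f(\omega)\le(1+\omega^2)^{-2}.\tag{8}$$

Let $f_j$ be the $j$-fold convolution of $f$, and let $b:=f_n(0)$. Since $\widehat f\ge0$, we have $b=\max f_n$. A density bounded by $b$ has variance at least $1/(12b^2)$, so
$$b\ge\frac1{7\sqrt n}.\tag{9}$$
Fourier inversion and (8) give
$$b-f_n(\tau)\le\frac{\tau^2}{4\pi}\int\frac{\omega^2\,d\omega}{(1+n\omega^2)^2}=\frac{\tau^2}{8n^{3/2}}\le\frac1{32\sqrt n}\le\frac b4.\tag{10}$$

Let $Q_s$ be the measure on the hyperplane $\{z\in\mathbb R^n:\sum_iz_i=s\}$ with density $\prod_if(z_i)$ relative to $dz_1\cdots dz_{n-1}$. It is invariant under permutations of the coordinates and has mass $f_n(s)$. Its marginal on a set $S$ of $n-j$ coordinates, for $j\ge1$, has density
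$$\prod_{i\in S}f(z_i)\cdot f_j\Big(s-\sum_{i\in S}z_i\Big).$$

Define $\nu:=\int Q_s\,d\vartheta(s)$. It has three properties.

**(a)** It is supported on $[-7,7]^n\cap\{\sum_iz_i\le\tau\}$, and $\|\nu\|\le3.5b$.

**(b)** Its restriction to $\{\sum_iz_i>0\}$ is the positive measure $(\pi/\sinh\pi)Q_\tau$. By (10), this has mass at least $b/5$.

**(c)** Any marginal omitting $j\ge1$ coordinates has norm at most
$$\sup_u\Big|\int f_j(s-u)\,d\vartheta(s)\Big|\le\frac1{2\pi}\int|\widehat\vartheta|\,\widehat f^{\,j}\,d\omega=:M_j.$$
For $j=n$, this says that $|\nu(\mathbb R^n)|\le M_n$.

### C.3 Proof of Theorem 4

We construct two distributions for $z\in[-8,8]^n$ and put $\xi:=z/8$. On the hyperplane $\sum_iz_i=\tau$, we have $\bar\xi=1/(16\sqrt n\,d^{3/2})$.

**Case $d=n$.** Here $\beta=1$ and $\tau=1/(2n)$. For $S\subseteq[n]$, let $\nu_S$ be the image of $\nu$ under the map that resets all coordinates outside $S$ to $-8$. Define
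$$\nu':=\sum_{S\subseteq[n]}(-1)^{n-|S|}\nu_S.$$
For $i\notin S$, the terms $S$ and $S\cup\{i\}$ cancel once coordinate $i$ is dropped. Thus every marginal of $\nu'$ on $n-1$ coordinates is zero.

By (a), resetting a coordinate lowers the sum by at least $1>\tau$. Hence $\nu'$ agrees with $\nu$ on $\{\sum_iz_i>0\}$.

It remains to bound $\|\nu'\|$. Write $u:=(1+\omega^2)^{-1}$, so that $y=2nu$ and $\widehat f\le u^2\le u$. Then
$$(1+\widehat f)^n-1\le n\widehat fe^{n\widehat f}\le nu^2e^{nu}.$$
Using (c), Lemma 2, and the inequality $x(1+x)e^{-x}\le1$ for $x\ge0$,
$$\sum_{S\ne[n]}\|\nu_S\|\le\sum_{j\ge1}\binom njM_j\le\frac5\pi\int nu^2e^{-nu}\,d\omega\le\frac5\pi\int\frac{d\omega}{1+n+\omega^2}\le\frac5{\sqrt n}.$$
By (a) and (9), $\|\nu'\|\le3.5b+35b<40b$.

The measure $\nu'$ has total mass zero. Its positive and negative parts therefore have the same mass, which is less than $20b$. Normalize them to obtain $\mathcal D_1$ and $\mathcal D_0$, respectively. The vanishing marginals give claim 3. Property (b) gives claim 1, and gives claim 2 with probability at least $(b/5)/(20b)=1/100$.

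**Case $d<n$.** Let $\mathcal D_1$ and $\mathcal D_0$ be the normalized positive and negative parts of $\nu$ itself. Their masses before normalization, $m_+$ and $m_-$, satisfy $b/5\le m_+\le3.5b$ and $m_->0$. The latter holds because $\vartheta(\{0\})<0$. Claims 1 and 2 follow from (b).

Let $j\ge n/4$. For $|\omega|\le\beta$, we have $y\ge d$. For $|\omega|\ge\beta$, (8) gives
$$\widehat f^{\,j-1}\le e^{-(j-1)\beta^2}\le e^{1-d/4}.$$
By Lemma 2, in both ranges $|\widehat\vartheta|\widehat f^{\,j-1}\le10e^{-d/4}$. Since $\int\widehat f\le\pi/2$, it follows that $M_j\le2.5e^{-d/4}$.

Finally, $|m_+-m_-|\le M_n$. The total variation distance between marginals of $\mathcal D_0$ and $\mathcal D_1$ omitting $j$ coordinates is therefore at most
$$\frac{M_j+M_n}{2m_+}\le2.5e^{-d/4}\cdot35\sqrt n\le90\sqrt n\,e^{-d/4}.\qquad∎$$

**Remark.** For $d=n$, the order $1/n^2$ cannot be improved. Each monomial of $\bar\xi F_{n-1}(\bar\xi)$ involves at most $n-1$ coordinates. By claim 3, this polynomial has equal expectations under the two distributions. By claim 1 and (1), that expectation is nonpositive, and hence $\mathbb E_{\mathcal D_1}[\bar\xi^+]\le(n-1)^{-2}$.

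## D Analysis of the Lower Bound

**Proof of Theorem 3.** Let $n:=k+1$ and $d:=\min\{n,\lceil120\ln T\rceil\}$, and take $\mathcal D_0,\mathcal D_1$ from Theorem 4. Let $U_1,\dots,U_n$ and $q^\dagger$ attain $\kappa:=\kappa_n>0$. Let $\pi^\dagger$ be a policy inducing $q^\dagger$.

*Costs.* At each state, choose an action $a^\circ(x)$ with $\pi^\dagger(a^\circ(x)|x)\le1/2$. Let $q^\circ$ be the occupancy measure of the policy that always plays this action. Define
$$o(x,a):=\pi^\dagger(a^\circ(x)|x)-\mathbb 1\{a=a^\circ(x)\}.$$
Then $o^\top q^\dagger=0$ and $o^\top q^\circ\le-H/2$. For $\xi\in[-1,1]^n$, let
$$g^\xi:=\frac o2+\frac18\sum_{i=1}^n\frac{\kappa\,\xi_i}{n\,q^\dagger(U_i)}\,\mathbb 1_{U_i}.$$
The second term has entries in $[-1/8,1/8]$. Thus $g^\xi$ is a valid cost vector, and
$$(g^\xi)^\top q^\dagger=\kappa\bar\xi/8,\qquad(g^\xi)^\top q^\circ\le-H/8.$$
In instance $j\in\{0,1\}$, draw $\xi_1,\dots,\xi_T$ independently from $\mathcal D_j$ and set $g_t:=g^{\xi_t}$. Both instances have $\rho\ge H/8$. In instance $0$, $q^\dagger$ is almost surely feasible in every episode.

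*Rewards.* Let $\bar g:=\mathbb E_{\mathcal D_1}[g^\xi\mathbb 1\{\bar\xi>0\}]$. Both instances use the fixed reward $r:=(1+\bar g)/2$. For every occupancy measure $q$,
$$\mathbb E_{\mathcal D_1}[(g^\xi)^\top q]^+\ge\bar g^\top q=\frac\kappa8\,\mathbb E_{\mathcal D_1}[\bar\xi^+]-2r^\top(q^\dagger-q).$$
Put $Z:=\sum_tr^\top(q^\dagger-q_t)$. Since $q_t$ is independent of $\xi_t$, Theorem 4 gives
$$\mathbb E_1[\mathcal V_T]+2\mathbb E_1[Z]\ge\frac{\kappa T}{12800\sqrt n\,d^{3/2}},\qquad\mathbb E_0[R_T]\ge\mathbb E_0[Z].\tag{11}$$

*Observations.* Given $\pi_t$, the trajectories are independent of $\xi_t$. Each meets at most one $U_i$. The observed costs depend only on the coordinates of $\xi_t$ whose sets were met.

If $d=n$, at most $n-1$ coordinates are involved. The observations then have the same law in both instances, so $\mathbb E_1Z=\mathbb E_0Z$.

If $d<n$, then $n>120\ln T>130$. Let $p_i$ be the probability that one trajectory meets $U_i$, so that $\sum_ip_i\le1$. By convexity and $k\le n$, the expected number of missed sets is
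$$\sum_i(1-p_i)^k\ge n(1-1/n)^n\ge0.365n.$$
Changing one trajectory changes this number by at most one. By McDiarmid's inequality, fewer than $n/4$ sets are missed with probability at most $e^{-n/40}\le T^{-3}$.

When at least $n/4$ sets are missed, claim 4 of Theorem 4 applies. We can thus couple the two interactions episode by episode. Since $n\le2T$, they differ with probability at most
$$T\big(T^{-3}+90\sqrt{2T}\,T^{-30}\big)\le2T^{-2}.$$
The variable $Z$ ranges over an interval of length $HT$, so $\mathbb E_1Z\le\mathbb E_0Z+2H/T$.

In both cases the theorem follows from (11), using $n\le2k$ and $d\le121\min\{k,\ln T\}$. ∎

**Remark.** The case $d<n$ used only $k\le n$. It therefore also applies to a bandit problem with $k=n=|A|=W$. For large $n$ and $T=\lfloor e^{n/121}\rfloor$, it gives a lower bound $\Omega(T/n^2)$. This rules out $\mathrm{poly}(|A|,\ln T)\sqrt T$ regret and positive violation at the threshold.

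## E Analysis at and Above the Width

**Proof of Theorem 5.** Round a policy inducing $q^*$ to a policy $\pi'\in\Pi$, with $\ell_1$ error at most $1/T$ at each state. By the performance difference identity,
$$|g^\top(q^{P,\pi'}-q^*)|\le H^2/T\qquad\text{for all }g\in[-1,1]^{X\times A}.$$

Let $t_0$ be the first episode with $P\notin\mathcal P_t$, or $T+1$ if there is none. The event $\{t<t_0\}$ is determined before episode $t$. By Fact 2, the episodes $t\ge t_0$ contribute at most $H$ to either expectation. All sums below run over $t<t_0$. In these episodes $\pi'\notin K_t$, because $\tilde g_{t,i}\le g_{t,i}$.

*Loss estimates.* Given the past,
$$\mathbb E\,\widehat\ell_t(\pi)=(1-\gamma)\big(1-r_t^\top q^{P,\pi}/H\big),\qquad\mathbb E\langle\mu_t,\widehat\ell_t^{\,2}\rangle\le|A|^H.\tag{12}$$
Indeed, in a non-exploratory episode, path $\zeta$ has probability $P[\zeta]\mu_t[\zeta]$, where $P[\zeta]$ is the product of its transition probabilities. This gives the first identity. For the second, use $\langle\mu_t,\widehat\ell_t^{\,2}\rangle\le1/\mu_t[\zeta]$ and $\sum_\zeta P[\zeta]=|A|^H$.

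*One phase.* For $x\ge0$ and $\iota\in\{0,1\}$,
$$e^{-x-\iota}\le1-(x+\iota)+\tfrac12(x+\iota)^2\le1-x+\tfrac32x^2-\tfrac\iota4.$$
Comparing the total weight with the weight of $\pi'$ over a phase $I$ gives
$$\sum_{t\in I}\big(\langle\mu_t,\widehat\ell_t\rangle-\widehat\ell_t(\pi')\big)\le\frac1\eta\Big(L-\frac14\sum_{t\in I}\mu_t(K_t)\Big)+\frac{3\eta_0}2\sum_{t\in I}\langle\mu_t,\widehat\ell_t^{\,2}\rangle .$$
The first term on the right is always at most $L/\eta$. For a completed phase, it is at most $-2L/\eta$.

*Regret and the number of phases.* Let $J$ be the number of phases completed before $t_0$. Let $\widehat R$ be the sum of the left-hand sides over these phases and the next, possibly empty, one. By (12) and $\eta_0T|A|^H=L/\eta_0$,
$$-T\le\mathbb E\widehat R\le\Big(\tfrac72-\mathbb E\,2^J\Big)\frac L{\eta_0},\qquad\frac L{\eta_0}=\sqrt{LT|A|^H}\ge1.\tag{13}$$
The expected regret against $\pi'$ in non-exploratory episodes equals $H\,\mathbb E\widehat R$. Hence
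$$\mathbb ER_T\le\tfrac52H\sqrt{LT|A|^H}+\gamma HT+H^2+H,$$
which is the first claim.

Inequality (13) also gives $\mathbb E\,2^J\le T+4$. By Jensen's inequality, $\mathbb EJ\le\log_2(T+4)$. The stopping rule therefore yields
$$\mathbb E\sum_t\mu_t(K_t)\le(12L+1)\big(1+\log_2(T+4)\big).\tag{14}$$

*Violation.* Let $\bar K_t$ be the set that would be flagged if episode $t$ revealed every reachable pair. It is determined by the past and by $G_t$. With conditional probability at least $\gamma\chi$, the episode does reveal every such pair. Thus, given the past,
$$\mathbb E\,\mu_t(K_t)\ge\gamma\chi\,\mu_t(\bar K_t).$$
Unreachable pairs have zero occupancy under $P$. Every $\pi\notin\bar K_t$ therefore satisfies
$$\max_ig_{t,i}^\top q^{P,\pi}\le\frac{H^2}T+\max_{P'\in\mathcal P_t}\|q^{P',\pi}-q^{P,\pi}\|_1 .$$
Charge $H$ to each exploratory episode and to each other episode with $\pi_t\in\bar K_t$. The bound of Fact 2 also holds in expectation, since each of its terms is at most $2H$. We obtain
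$$\mathbb E\mathcal V_T\le\gamma HT+\frac H{\gamma\chi}\,\mathbb E\sum_t\mu_t(K_t)+H^2+H+\widetilde{\mathcal O}\big(H|X|\sqrt{|A|T}\big).$$
Substituting (14) and $\gamma=T^{-1/2}$ proves the second claim. ∎
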